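# Analysis of Catastrophic Divergence in the 3DVAR Filter for the Lorenz '63 Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal requirement on a data assimilation algorithm is that it should not escape to infinity while tracking a bounded signal. This paper asks when the discrete time 3DVAR filter meets that requirement for the exactly integrated Lorenz '63 model with Gaussian observational noise. The answer is given by the Lyapunov exponent $\Lambda$ of an explicit product of random $3\times3$ matrices. Under a generic coupling condition on the gain, $\Lambda>0$ implies that the filter tends to infinity almost surely, from every initial condition. For scalar observations whose gain has non-zero $x$ component, the growth rate is exactly $\max(\Lambda,0)$, and the growth rate of every moment is also determined. It follows that, up to scaling, $x$ is the only scalar linear observation for which no model covariance causes divergence, and that variance inflation can make a bounded filter diverge. Arbitrarily small perturbations of the standard accurate filter are shown to track the signal for exponentially long times and yet diverge almost surely, provided observations are frequent enough.

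## 1. Introduction

Data assimilation estimates the state of a dynamical system by alternating model forecasts with corrections drawn from observations. In geophysical applications the model is usually dissipative, so that forecasts alone stay bounded. The corrections, however, can supply energy, and the combined algorithm need not inherit the bounds of the model.

For ensemble Kalman filters the resulting blow-up is called *catastrophic filter divergence*. It was documented by Harlim and Majda [7], and Gottwald and Majda [6] traced it to stiffness and instability of the numerical integrator. Kelly, Majda and Tong [10] proved that it can occur without numerical error, using a map constructed for the purpose. Sufficient conditions which exclude it are given in [15].

The 3DVAR filter has a constant gain, and its theory for dissipative models has centred on accuracy. Building on the synchronization results of [8], accuracy was proved for the Navier–Stokes equation in [3, 5] and for Lorenz '96 in [11]. For Lorenz '63, Law, Shukla and Stuart [12] proved mean square accuracy from any initial condition under Gaussian noise. They assume that $x$ is observed frequently and that the model covariance is a large multiple of the identity, and they single out non-diagonal covariances as a complication. Unbounded noise is also treated by Oljača, Bröcker and Kuna [13], whose update is an orthogonal projection, and by Sanz-Alonso and Stuart [14], who allow general gains but project the estimate onto a ball. In each of these three works, escape to infinity is ruled out by the form of the update.

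We ask whether the unmodified 3DVAR filter for Lorenz '63 can escape to infinity, and if so for which covariances and how fast. We show that it can. For scalar observations we find the exact rate for every covariance outside one hyperplane. We are not aware of an earlier proof of divergence for this filter and model.

The mechanism is as follows. When $x$ is large, the flow rotates $(y,z)$ through an angle nearly proportional to $x$. If the correction feeds $(y,z)$ back into $x$, then any amount of observational noise makes successive angles nearly independent and uniform. The filter then behaves like a product of random matrices. Such random phase approximations are familiar for kicked rotors; see [1]. The idea of justifying them by combining small noise with strong expansion appears in the work of Blumenthal, Xue and Young [4] on the standard map.

Section 2 describes the model, the filter and the random matrix product. Section 3 proves the divergence result, Theorem 3.1, for observations of any dimension. Section 4 proves the exact rates for scalar observations, Theorem 4.1. Section 5 applies these theorems to particular covariances, and section 6 concludes.

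## 2. Set-Up

Subsection 2.1 describes the flow at large amplitude, and subsection 2.2 defines the filter. Subsection 2.3 introduces the exponents in which the results are expressed.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $c$ denotes positive constants which depend only on the model, the filter parameters and a bound on the true signal. They may change from line to line. Further dependence is shown by a subscript, as in $c_N$.

### 2.1. Forward Model: Lorenz '63

We use the coordinates and the parameter range of [12]:
$$\dot u_x=\alpha(u_y-u_x),\quad \dot u_y=-\alpha u_x-u_y-u_xu_z,\quad \dot u_z=u_xu_y-bu_z-b(r+\alpha),\tag{2.1}$$
with $\alpha,b>1$ and $r>0$. Let $\Psi$ be the solution map over a time $h>0$. Put $P=\operatorname{diag}(1,0,0)$ and $Q=I-P$, and define
$$\gamma=\frac{1+b}{2},\qquad \tau=\frac{1-e^{-\alpha h}}{\alpha},\qquad \Theta(u)=\tau\Big(u_x-\alpha\frac{u_z}{u_x}\Big),$$
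with $\Theta(u)=0$ if $u_x=0$. Finally let
$$D_\theta=\begin{pmatrix}e^{-\alpha h}&0&0\\0&e^{-\gamma h}\cos\theta&-e^{-\gamma h}\sin\theta\\0&e^{-\gamma h}\sin\theta&e^{-\gamma h}\cos\theta\end{pmatrix}.$$

**Proposition 2.1.**

1. *For all $u$,*
$$|Q\Psi(u)|\le e^{-h}|Qu|+c,\qquad |P\Psi(u)|\le e^{-\alpha h}|Pu|+c(1+|Qu|)^{1/2}.$$
2. *There is $c_0\ge1$ such that, if $0<\kappa\le1$, $\kappa^2S\ge c_0$, $|Qu|\le S$ and $|Pu|\ge\kappa S$, then*
$$|\Psi(u)-D_{\Theta(u)}u|\le c\kappa^{-4}.$$
3. *Under the conditions of (2), the second derivatives of $\Psi$ at $u$ are bounded by $c_\kappa S$.*

*Proof.* Along the solution from $u$, for $0\le t\le h$, write $x=u_x(t)$, $y=u_y(t)$ and $Z=u_z(t)+\alpha$. Set $w=y+iZ$, $J=x^2-2\alpha Z$ and $\mu=\gamma-1$. Then
$$\dot w=(ix-\gamma)w+\mu\bar w-ibr,\qquad \dot J=-2\alpha J+2\alpha(b-2\alpha)Z+2\alpha br.\tag{2.2}$$
The first equation gives $|w(t)|\le e^{-t}|w(0)|+br$. The second then gives
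$$|x(t)^2-e^{-2\alpha t}x(0)^2|\le c(1+|Qu|).\tag{2.3}$$
This proves (1).

In (2) we have $x(0)^2\ge c_0S$. For large $c_0$, (2.3) shows that $x(t)/x(0)$ lies between two positive constants and that $x(h)=e^{-\alpha h}x(0)+O(\kappa^{-1})$. Hence
$$1/x=O(\kappa^{-1}S^{-1}),\qquad w/x=O(\kappa^{-1}),\qquad \dot x/x=O(\kappa^{-1}),\qquad \dot w=ixw+O(S).$$
For $j=1,2$ it follows that $\frac{d}{dt}(w^j/x^{j+1})=ij(w/x)^j+O(\kappa^{-4}S^{-1})$, and so
$$\int_0^t(w/x)^j\,ds=O(\kappa^{-4}S^{-1}).\tag{2.4}$$
Integration by parts gives the same bound with a weight $e^{\alpha s}$ in the integrand. The variable $X=x-\alpha Z/x$ satisfies
$$\dot X=-\alpha X+\alpha(b-2\alpha)\operatorname{Im}(w/x)+\tfrac12\alpha^2\operatorname{Im}\big((w/x)^2\big)+\alpha br/x .$$
Thus $X(t)=e^{-\alpha t}X(0)+O(\kappa^{-4}S^{-1})$. Using (2.4) once more,
$$\int_0^hx\,dt=\Theta(u)+O(\kappa^{-4}S^{-1}).\tag{2.5}$$
Now put $\tilde w=w-i\mu\bar w/(2x)$, so that $\tilde w=w+O(\kappa^{-1})$. Since $\frac{d}{dt}(\bar w/x)=-i\bar w+O(\kappa^{-2})$, we obtain
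$$\dot{\tilde w}=(ix-\gamma)\tilde w+O(\kappa^{-2}).$$
Integrating and inserting (2.5) gives $w(h)=e^{-\gamma h+i\Theta(u)}w(0)+O(\kappa^{-4})$. This proves (2).

For (3), let a subscript $j=1,2$ denote the $j$th derivative with respect to $u$ in a fixed unit direction. Then
$$\dot w_j=(ix-\gamma)w_j+\mu\bar w_j+ix_jw+f_j,\qquad \dot J_j=-2\alpha J_j+2\alpha(b-2\alpha)Z_j,$$
and $2xx_j=J_j+2\alpha Z_j-g_j$. Here $f_1=g_1=0$, $f_2=2ix_1w_1$ and $g_2=2x_1^2$. The quantity $Y_j=|w_j|/S+|J_j|/|x(0)|$ therefore satisfies
$$Y_j(0)\le c,\qquad |x_j|\le c_\kappa(Y_j+g_j),\qquad \dot Y_j\le c_\kappa\big(Y_j+g_j+|f_j|/S\big).$$
Gronwall's inequality bounds $Y_1$ and $x_1$ by $c_\kappa$. This bounds $g_2$ and $|f_2|/S$, and a second application bounds $Y_2$ and $x_2$. ∎

### 2.2. 3DVAR: Discrete Time Data

The true signal is $v_k=\Psi^k(v_0)$, which is bounded by Proposition 2.1(1). The data are
$$y_k=Hv_k+\Gamma^{1/2}\xi_k,$$
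where $H$ is a non-zero $q\times3$ matrix, $\Gamma$ is positive definite and the $\xi_k$ are independent standard Gaussians in $\mathbb R^q$. Given a positive definite model covariance $C$, the filter is
$$m_{k+1}=L\Psi(m_k)+Gy_{k+1},\qquad G=CH^*(\Gamma+HCH^*)^{-1},\qquad L=I-GH.\tag{2.6}$$
The error is $\delta_k=m_k-v_k$. Unless stated otherwise, $m_0$ and $v_0$ are arbitrary points of $\mathbb R^3$.

Since $L=(I+CH^*\Gamma^{-1}H)^{-1}$, the eigenvalues of $L$ lie in $(0,1]$, although its norm may exceed one. Multiplying $C$ and $\Gamma$ by a common factor changes the noise level and leaves $L$ unchanged.

### 2.3. Random Matrix Model

Let $M_\theta=LD_\theta$ and $\Pi_n=M_{\theta_n}\cdots M_{\theta_1}$, where the $\theta_j$ are independent and uniform on $\mathbb R/2\pi\mathbb Z$. For $p>0$ define
$$\Lambda=\lim_{n\to\infty}\frac1n\mathbb E\log\|\Pi_n\|,\qquad \Lambda(p)=\lim_{n\to\infty}\frac1n\log\mathbb E\|\Pi_n\|^p.$$
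By subadditivity, both limits exist and equal the corresponding infima over $n$. Jensen's inequality gives $\Lambda(p)\ge p\Lambda$. Letting $p\to0$ at fixed $n$ then shows that
$$\Lambda(p)/p\to\Lambda\quad\text{as }p\to0.\tag{2.7}$$

Identify the range of $Q$ with $\mathbb C$ through $\zeta=u_y+iu_z$. Then $QLQ$ acts as $\zeta\mapsto\beta\zeta+\beta'\bar\zeta$, where
$$2\beta=L_{yy}+L_{zz}+i(L_{zy}-L_{yz}),\qquad 2\beta'=L_{yy}-L_{zz}+i(L_{zy}+L_{yz}).$$
For scalar observations,
$$\beta=1-\tfrac12(G_y+iG_z)(H_y-iH_z).\tag{2.8}$$

The next proposition makes the exponents computable. Its first part uses Herman's subharmonicity method [9], and its second is closely related to the formula of Avila and Bochi [2].

**Proposition 2.2.**

1. *In all cases $\Lambda\ge\log|\beta|-\gamma h$.*
2. *Suppose $QLP=0$, and put $\lambda_x=\log L_{xx}-\alpha h<0$. Then*
$$\Lambda=\max\{\lambda_x,\ \log|\beta|-\gamma h\},\qquad \Lambda(p)=\max\big\{p\lambda_x,\ \log\mathbb E|\beta+\beta'e^{i\theta_1}|^p-p\gamma h\big\}.$$
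3. *In all cases $e^{\Lambda(2)}$ is the spectral radius of*
$$\begin{pmatrix}e^{-2\alpha h}L_{xx}^2&\frac12e^{-2\gamma h}(L_{xy}^2+L_{xz}^2)\\ e^{-2\alpha h}(L_{yx}^2+L_{zx}^2)&e^{-2\gamma h}(|\beta|^2+|\beta'|^2)\end{pmatrix}.$$

*Proof.* (1) Let $a=(0,1,i)^{\mathsf T}/\sqrt2$. The matrix $e^{i\theta}M_\theta$ is a polynomial in $e^{i\theta}$ with constant term $e^{-\gamma h}Laa^*$. This term has rank one and trace $e^{-\gamma h}\bar\beta$. Subharmonicity in each variable $e^{i\theta_j}$ gives
$$\mathbb E\log\|\Pi_n\|\ge\log\|(e^{-\gamma h}Laa^*)^n\|\ge n(\log|\beta|-\gamma h).$$

(2) Here $L_{xx}$ is an eigenvalue of $L$, and $|\beta|^2-|\beta'|^2=\det L/L_{xx}>0$. If $Qu\ne0$, the ratios $|Q\Pi_ju|/|Q\Pi_{j-1}u|$ are independent copies of $e^{-\gamma h}|\beta+\beta'e^{i\theta_1}|$. By Jensen's formula, their logarithms have mean $\log|\beta|-\gamma h$. Also $\Pi_nP=e^{n\lambda_x}P$, and
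$$|P\Pi_nu|\le e^{n\lambda_x}|Pu|+c\sum_{j<n}e^{(n-1-j)\lambda_x}|Q\Pi_ju|.$$
These facts give the formula for $\Lambda(p)$, and (2.7) gives the one for $\Lambda$.

(3) Averaging over $\theta$ shows that the displayed matrix maps $(|Pu|^2,|Qu|^2)$ to $(\mathbb E|PM_\theta u|^2,\mathbb E|QM_\theta u|^2)$. Iterating this identity proves the claim. ∎

## 3. Analysis of 3DVAR with General Observations

Throughout this section we assume that
$$PLQ\ne0,\tag{3.1}$$
so that the correction to $x$ depends on the forecast of $(y,z)$. Subsection 3.1 identifies the region in which the filter resembles the random matrix product, and subsection 3.2 proves divergence.

### 3.1. Preliminary Calculations

Let $\Sigma=G\Gamma^{1/2}$, $d_k=GHv_{k+1}$ and $n_k=L\Psi(m_k)+d_k$. Then $m_k=n_{k-1}+\Sigma\xi_k$, and so
$$n_k=L\Psi(n_{k-1}+\Sigma\xi_k)+d_k.\tag{3.2}$$
This is a Markov chain for the filtration $\mathcal G_k=\sigma(\xi_1,\dots,\xi_k)$. We write $\mathbb P_u$ and $\mathbb E_u$ when $n_0=u$. All estimates below are uniform over deterministic sequences $(d_k)$ with a given bound, so they may be applied from any starting time. By Proposition 2.1(1),
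$$|n_k|\le c(1+|n_{k-1}|+|\xi_k|),\qquad |n_k|\le c(1+|\delta_k|),\qquad |\delta_k|\le |n_{k-1}|+c(1+|\xi_k|).\tag{3.3}$$
It therefore suffices to study $n_k$.

Define the phases
$$\vartheta_k=\Theta(n_{k-1})+\tau(\Sigma\xi_k)_x \pmod{2\pi}.$$
Since $PLQ=-PGHQ$, condition (3.1) implies $P\Sigma\ne0$. Hence the conditional density of $\vartheta_k$ given $\mathcal G_{k-1}$ is bounded by a constant.

We measure size by the seminorm
$$|u|_*=\begin{cases}|u|&\text{if }QLP\ne0,\\|Qu|&\text{if }QLP=0.\end{cases}$$
The matrix $L$ is invertible, and in the second case $QLQ$ is invertible on the range of $Q$. So there is $c_1\geq2$ with
$$2c_1^{-1}|u|_*\le|M_\theta u|_*\le\tfrac12c_1|u|_*.\tag{3.4}$$
For $0<\kappa\le1\le R$ define
$$\mathcal S_\kappa=\{u:|Qu|\ge\kappa|u|_*,\ |Pu|\ge\kappa^2|u|_*\},$$
$$\mathcal W_R=\{u:|u|_*\ge R,\ |Qu|\ge|u|_*^{19/20},\ |Pu|\ge|u|_*^{9/10}\}.$$

We next show that a random phase rarely makes either component small. Let $\theta$ be an angle with density at most $c$. For real $A,B,\phi$ and $t>0$,
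$$\mathbb P\big(|A+B\cos(\theta-\phi)|<t(|A|+|B|)\big)\le ct^{1/2}.$$
Consequently, for all $a,u\in\mathbb R^3$,
$$\mathbb P\big(|\langle a,D_\theta u\rangle|<t(|Pa||Pu|+|Qa||Qu|)\big)\le ct^{1/2}.\tag{3.5}$$
We make two choices of $a$. The first is the top row of $L$, for which $Qa\ne0$ by (3.1). The second is a combination of the other two rows with $Qa\neq0$, and with $Pa\ne0$ if $QLP\ne0$. Such a combination exists because $L$ is invertible. These choices give
$$\mathbb P(|PM_\theta u|<t|Qu|)\le ct^{1/2},\qquad \mathbb P(|QM_\theta u|<t|u|_*)\le ct^{1/2}.\tag{3.6}$$

Finally, suppose that $|u_j|_*\le c_1|u_{j-1}|_*$ for $j=1,2$. Then $u_2\in\mathcal S_\kappa$ whenever
$$|Qu_1|\ge c_1^2\kappa|u_0|_*,\qquad |Pu_2|\ge\kappa|Qu_1|,\qquad |Qu_2|\ge c_1\kappa|u_1|_*.\tag{3.7}$$
In particular, by (3.6),
$$\mathbb P(\Pi_2u\notin\mathcal S_\kappa)\le c\kappa^{1/2}\quad\text{for all }u.\tag{3.8}$$

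### 3.2. Divergence Theorem

The hypotheses of the following theorem involve only $L$, $h$, $\alpha$ and $b$. In particular, for a given $L$ it applies at every positive noise level.

**Theorem 3.1.** *Assume $PLQ\ne0$.*

1. *If $\Lambda>0$, then $|\delta_k|\to\infty$ almost surely.*
2. *If $\Lambda(p)>0$, then $\liminf_{k\to\infty}k^{-1}\log\mathbb E|\delta_k|^p\ge\Lambda(p)$.*

*Proof. Step 1: growth over one block.* Fix $N\ge4$, and let $u\in\mathcal W_R$ with $R$ large. Let $\Omega_N$ be the event of Lemma 3.2 below. Put $X=\log(|n_N|_*/|u|_*)$ on $\Omega_N$ and $X=0$ elsewhere. Then $|X|\le N\log c_1$.

As $R\to\infty$ we have $\mathbb P_u(\Omega_N)\to1$, and on $\Omega_N$,
$$e^X=|M_{\vartheta_N}\cdots M_{\vartheta_1}u|_*/|u|_*+o(1).$$
For given phases, this quotient depends only on $u/|u|$, or only on $Qu/|Qu|$ when $QLP=0$. By compactness and Lemma 3.3, every limit law of $e^X$ is that of $|\Pi_{N-3}\omega|_*$, where $\omega$ is independent of $\Pi_{N-3}$ and $|\omega|_*\ge c_1^{-3}$. Lemma 3.4 now gives, in cases (1) and (2) respectively,
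$$\lim_{R\to\infty}\inf_{u\in\mathcal W_R}\mathbb E_uX\ge N\Lambda-c,\qquad \lim_{R\to\infty}\inf_{u\in\mathcal W_R}\mathbb E_ue^{pX}\ge c_p^{-1}e^{N\Lambda(p)}.\tag{3.9}$$
The constants here do not depend on $N$.

*Step 2: entering $\mathcal W_R$.* If $QG=0$, then $QL=Q$, and Proposition 2.2(2) makes $\Lambda$ and all $\Lambda(p)$ negative. So $Q\Sigma\ne0$, and we can choose $a\in\mathbb R^q$ with $P\Sigma a\ne0$ and $Q\Sigma a\ne0$.

Fix $R$ and a bounded set $\mathcal B$. For large $t$, Lemma 3.2 gives $\mathbb P_{u+t\Sigma a}(n_1\in\mathcal W_R)\ge\frac12$ for all $u\in\mathcal B$. Starting from $u+t\Sigma a$ is the same as starting from $u$ and shifting $\xi_1$ by $ta$. The Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\inf_{u\in\mathcal B}\mathbb P_u(n_1\in\mathcal W_R)\ge\tfrac14e^{-t^2|a|^2}>0.\tag{3.10}$$

*Step 3: escape from $\mathcal W_R$.* Let $0<\lambda<\Lambda$, and define
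$$\mathcal E_\lambda=\{\liminf_{k\to\infty} k^{-1}\log|n_k|\ge\lambda\}.$$
By (3.9), choose $N$ and then $R$ so that $\mathbb E_uX\ge N\lambda+1$ on $\mathcal W_R$. For a sufficiently small $\sigma\in(0,1/40]$ and all $u\in\mathcal W_R$,
$$\mathbb E_ue^{-\sigma X}\le1-\sigma(N\lambda+1)+\sigma^2(N\log c_1)^2\le e^{-\sigma N\lambda}.$$

Call a block of $N$ steps starting in $\mathcal W_R$ *successful* if its event $\Omega_N$ occurs and it ends in $\mathcal W_R$. A block starting at $u$ fails with probability at most $c_{N,R}|u|_*^{-\sigma}$. Indeed, this follows from Lemma 3.2 when $|u|_*\ge c_1^NR$, and otherwise it holds after enlarging the constant.

Let $V_j=|n_{jN}|_*^{-\sigma}$ if the first $j$ blocks are successful, and $V_j=0$ otherwise. Then $e^{j\sigma N\lambda}V_j$ is a non-negative supermartingale. The probability that some block fails is at most
$$c_{N,R}\sum_{j\ge0}\mathbb E_uV_j\le\frac{c_{N,R}\,|u|_*^{-\sigma}}{1-e^{-\sigma N\lambda}}.$$
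The supermartingale is almost surely bounded, and $|n_k|_*$ changes by a bounded factor within a successful block. Hence $\mathcal E_\lambda$ holds almost surely on the event that no block fails. It follows that there is $R'$ with
$$\mathbb P_u(\mathcal E_\lambda)\ge\tfrac12\quad\text{for all }u\in\mathcal W_{R'}.$$

*Step 4: proof of (1).* By Step 3 and (3.10), $\mathbb P(\mathcal E_\lambda\mid\mathcal G_k)$ is bounded below by a positive constant whenever $n_k$ lies in $\mathcal W_{R'}$ or in a given bounded set. By Lévy's zero–one law, this conditional probability tends to zero almost surely on $\mathcal E_\lambda^c$. Therefore, almost surely on $\mathcal E_\lambda^c$,
$$|n_k|\to\infty\quad\text{and}\quad n_k\notin\mathcal W_{R'}\text{ for all large }k.\tag{3.11}$$
Since $|n_k|\to\infty$ on $\mathcal E_\lambda$ as well, (1) follows from (3.3).

*Step 5: proof of (2).* Let $0<\lambda<\Lambda(p)$. By (3.9), choose $N$ and $R$ so that on $\mathcal W_R$ we have $\mathbb P_u(\Omega_N)\ge\frac12$ and
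$$\mathbb E_u[e^{pX};X>0]\ge\mathbb E_ue^{pX}-1\ge e^{N\lambda}.$$
A block with $X>0$ is successful. Iteration gives
$$\mathbb E_u\big[|n_{jN}|_*^p;\ n_{jN}\in\mathcal W_R\big]\ge e^{jN\lambda},\qquad u\in\mathcal W_R.$$
At the times between $jN$ and $(j+1)N$, Lemma 3.2 bounds the $p$th moment below by $\frac12c_1^{-Np}e^{jN\lambda}$. Now use (3.10) and (3.3), and let $\lambda\uparrow\Lambda(p)$. ∎

It remains to establish the three lemmas quoted above. The first says that the chain stays where Proposition 2.1(2) applies, except with polynomially small probability.

**Lemma 3.2.** *For each $N\ge1$ there is $R_N$ with the following property. If $u\in\mathcal W_{R_N}$ and $S=|u|_*$, there is an event $\Omega_N\in\mathcal G_N$ with $\mathbb P_u(\Omega_N^c)\le c_NS^{-1/40}$ on which, for $1\le j\le N$,*
$$n_j\in\mathcal W_1,\qquad c_1^{-1}\le\frac{|n_j|_*}{|n_{j-1}|_*}\le c_1,\qquad |n_j-M_{\vartheta_j}\cdots M_{\vartheta_1}u|\le c_NS^{1/2}.$$
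*Moreover, $\mathbb P_u(n_j\notin\mathcal S_\kappa)\le c\kappa^{1/2}+c_NS^{-1/40}$ for $2\le j\le N$.*

*Proof.* Consider first a single step, with $S$ large and $|\xi_1|\le S^{1/20}$. On the segment from $u$ to $u+\Sigma\xi_1$ we have $|Q\cdot|\le2S$ and $|P\cdot|\ge\frac12S^{9/10}$. Proposition 2.1(2) therefore applies there, with error $O(S^{2/5})$. The gradient of $u_z/u_x$ on the segment is $O(S^{-4/5})$, so
$$\Theta(u+\Sigma\xi_1)=\vartheta_1+O(S^{-3/4}).$$
Since $|Qu|\le S$, we conclude that
$$|n_1-M_{\vartheta_1}u|\le S^{1/2}\quad\text{whenever }|\xi_1|\le S^{1/20}.\tag{3.12}$$
By (3.4), this implies $c_1^{-1}S\le|n_1|_*\le c_1S$.

Combine (3.12) with (3.6), the Gaussian tail bound and $|Qu|\ge S^{19/20}$. For all $t>0$ we get
$$\mathbb P_u(|Pn_1|<t|Qu|)+\mathbb P_u(|Qn_1|<tS)\le c\big(t^{1/2}+S^{-1/40}\big).\tag{3.13}$$
Take $t=c_1S^{-1/20}$. Let $\Omega_1$ be the event that $|\xi_1|\le S^{1/20}$ and that neither event in (3.13) occurs. On $\Omega_1$ we have $|Qn_1|\ge c_1S^{19/20}$ and $|Pn_1|\ge c_1S^{9/10}$, so $n_1\in\mathcal W_1$.

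For general $N$, take $R_N=c_1^NR_1$ and let $\Omega_N$ be the intersection of the $N$ successive one-step events. The first three assertions follow by induction. The last follows from (3.13) and (3.7), applied to $n_{j-2},n_{j-1},n_j$. ∎

The second lemma justifies the random phase approximation.

**Lemma 3.3.** *Fix $N\ge4$. Take any sequence of starting points $u\in\mathcal W_1$ with $|u|_*\to\infty$, each with its own sequence $(d_k)$. Under every limit law of $(\vartheta_1,\dots,\vartheta_N)$, the last $N-3$ coordinates are independent, uniform, and independent of the first three.*

*Proof.* We claim that, for fixed $\kappa$ and integers $l'$ and $l\ne0$,
$$\mathbb E_ue^{i(l'\vartheta_1+l\vartheta_2)}\to0\quad\text{uniformly as }S=|u|_*\to\infty,\ u\in\mathcal S_\kappa.\tag{3.14}$$
To see that this suffices, consider a Fourier coefficient $\mathbb E_u\exp(i\sum_{k\le j}l_k\vartheta_k)$ with $4\le j\le N$ and $l_j\ne0$. Condition on $\mathcal G_{j-2}$. By (3.14) and Lemma 3.2, the upper limit of its modulus is at most $c\kappa^{1/2}$ for every $\kappa$. All such coefficients thus vanish in the limit, which is the assertion of the lemma.

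To prove (3.14), it is enough to treat sequences along which $Qu/S$ and $e^{i\Theta(u)}$ converge, and $u_x/S$ converges in $[-\infty,\infty]$. Write $\Sigma\xi_1=sg+\xi'$, where $s$ is a standard Gaussian, $g$ is a fixed vector with $g_x\ne0$, and $\xi'$ is independent of $s$ with $P\xi'=0$. Then $\vartheta_1=\Theta(u)+\tau g_xs$. The factor containing $\xi_2$ is independent of the rest. By dominated convergence, it suffices to fix $\xi'$ and show that
$$\int e^{il'\tau g_xs}\,e^{il\Theta(n_1(s))}\,e^{-s^2/2}\,ds\to0.\tag{3.15}$$

Define
$$F(s)=S^{-1}\big(n_{1,x}(s)-L_{xx}e^{-\alpha h}u_x\big).$$
By (3.12), $F$ converges locally uniformly to $F_\infty(s)=A\cos(\tau g_xs+\phi)$ for some $A$ and $\phi$. Here $A\ne0$, because $PLQ\ne0$ and $|Qu|\ge\kappa S$. By Proposition 2.1(3), $F''$ is locally bounded, uniformly for large $S$. Hence $F'\to F_\infty'$ locally uniformly.

The ratio $n_{1,z}(s)/n_{1,x}(s)$ converges for almost every $s$. If $u_x/S$ has a finite limit, this follows from (3.12), since the limit of $n_{1,x}/S$ has only isolated zeros. Otherwise $QLP=0$. In that case $L_{xx}\ne0$ and $Qn_1=O(S)$, so the ratio tends to zero.

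Now $\Theta(n_1)=\tau SF-\tau\alpha\,n_{1,z}/n_{1,x}$, up to a term independent of $s$. So (3.15) reduces to showing that
$$\int\psi(s)e^{il\tau SF(s)}\,ds\to0$$
for a fixed $\psi\in L^1(\mathbb R)$. By density we may take $\psi$ smooth, with compact support avoiding the zeros of $F_\infty'$. One integration by parts then bounds the integral by $O(S^{-1})$. ∎

The third lemma shows that the random product expands every direction at the full rate.

**Lemma 3.4.** *Let $|\omega|_*=1$ and $n\ge1$. If $\Lambda>0$, then $\mathbb E\log|\Pi_n\omega|_*\ge n\Lambda-c$. If $\Lambda(p)>0$, then $\mathbb E|\Pi_n\omega|_*^p\ge c_p^{-1}e^{n\Lambda(p)}$.*

*Proof.* When $QLP=0$, both statements follow from the independent ratios in the proof of Proposition 2.2(2), because $\lambda_x<0$.

Suppose $QLP\ne0$. By (3.4) we may assume $n\geq4$. Let $a$ be a unit vector. Using (3.8), and then (3.5) with the vector $L^*a$, we obtain
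$$\mathbb P(|\langle a,\Pi_3\omega\rangle|<\kappa^3)\le c\kappa^{1/2},\qquad 0<\kappa\le1.$$
Hence $\mathbb E\log|\langle a,\Pi_3\omega\rangle|\ge-c$, and by Jensen's inequality $\mathbb E|\langle a,\Pi_3\omega\rangle|^p\ge e^{-cp}$.

Condition on $U=M_{\theta_n}\cdots M_{\theta_4}$, and let $a$ be a leading right singular vector of $U$. Then
$$|\Pi_n\omega|\ge\|U\|\,|\langle a,\Pi_3\omega\rangle|.$$
The exponents are infima, so $\mathbb E\log\|U\|\ge(n-3)\Lambda$ and $\mathbb E\|U\|^p\ge e^{(n-3)\Lambda(p)}$. Both claims follow. ∎

## 4. Analysis of 3DVAR with Scalar Observations

We now take $q=1$. Then $H$ is a row vector, $G$ is a column vector and $0<HG<1$. In this case the random matrix product gives upper bounds as well as lower bounds. The only covariances we exclude are those in the hyperplane $(CH^*)_x=0$.

**Theorem 4.1.** *Let $q=1$ and $G_x\ne0$. Then*
$$\lim_{k\to\infty}\frac1k\log(1+|\delta_k|)=\max\{\Lambda,0\}\quad\text{almost surely},\tag{4.1}$$
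*and for every $p>0$,*
$$\lim_{k\to\infty}\frac1k\log\big(1+\mathbb E|\delta_k|^p\big)=\max\{\Lambda(p),0\}.\tag{4.2}$$
*If $\Lambda(p)<0$, then $\sup_k\mathbb E|\delta_k|^p<\infty$. In particular, if $\Lambda<0$ the error is bounded in probability.*

*Proof. Step 1: the case $HQ=0$.* Here $|PLu|\le|Pu|$ and $|QLu|\le|Qu|+|H||G||Pu|$. Since $\alpha>1$, we can choose $A>0$ with $(A+|H||G|)e^{-\alpha h}\le Ae^{-h}$. Let $V(u)=A|Pu|+|Qu|$. Then $V(M_\theta u)\le e^{-h}V(u)$, so $\Lambda$ and all $\Lambda(p)$ are negative. By Proposition 2.1(1),
$$V(L\Psi(u))\le e^{-h}V(u)+c(1+|Qu|)^{1/2}\le e^{-h/2}V(u)+c.$$
Therefore $V(m_{k+1})\le e^{-h/2}V(m_k)+c(1+|\xi_{k+1}|)$. All moments are bounded, and (4.1) follows from the Borel–Cantelli lemma.

From now on $HQ\ne0$. Together with $G_x\ne0$ this gives (3.1), so section 3 applies. Define the cone
$$\mathcal K_\kappa=\{u:|Pu|\ge\kappa|u|,\ |Qu|\ge\kappa|u|\}.$$
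For each $R$, all sufficiently large points of $\mathcal K_\kappa$ lie in $\mathcal W_R$.

*Step 2: upper bounds.* Fix $p>0$ and $\lambda>\max\{\Lambda(p),-ph\}$. In this step all constants may depend on $p$ and $\lambda$. For a given $N$, take $\kappa$ from Lemma 4.2 below. We claim that
$$\mathbb E_u|n_j|^p\le ce^{\lambda j}|u|^p+c_N,\qquad u\in\mathcal K_\kappa,\quad 0\le j\le N,\tag{4.3}$$
with $c$ independent of $N$ and $\kappa$.

For $j\le3$ this follows from (3.3). For $j\ge4$ and large $u\in\mathcal K_\kappa$, Lemma 3.2 gives, on $\Omega_j$,
$$|n_j|\le\|M_{\vartheta_j}\cdots M_{\vartheta_4}\|\,\|L\|^3|u|+c_N|u|^{1/2}.$$
By (3.3) and the Cauchy–Schwarz inequality, the complement of $\Omega_j$ contributes $o(|u|^p)$ to the moment. Lemma 3.3 then yields
$$\limsup_{|u|\to\infty,\ u\in\mathcal K_\kappa}\frac{\mathbb E_u|n_j|^p}{|u|^p}\le\|L\|^{3p}\,\mathbb E\|\Pi_{j-3}\|^p\le ce^{\lambda j}.$$
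Bounded $u$ are covered by (3.3), and (4.3) follows.

Now let $u$ be arbitrary. Let $T$ be the first time $j\ge0$ at which $n_j\in\mathcal K_\kappa$, or $N$ if that is smaller. Apply (4.3) at time $T$, and then Lemma 4.2:
$$\begin{aligned}\mathbb E_u|n_N|^p&\le c\,\mathbb E_u\big[e^{\lambda(N-T)}|n_T|^p\big]+c_N\\&\le ce^{\lambda N}|u|^p\,\mathbb E_ue^{-(\lambda+ph)T}+c_N\le ce^{\lambda N}|u|^p+c_N.\end{aligned}$$
Iterate this inequality, using (3.3) between multiples of $N$. Since $c$ does not depend on $N$, letting $N\to\infty$ and decreasing $\lambda$ gives the upper bound in (4.2). If $\Lambda(p)<0$, we can choose $\lambda<0$ and $N$ with $ce^{\lambda N}<1$, and then the $p$th moments are bounded. By (2.7), this applies for small $p$ whenever $\Lambda<0$.

Markov's inequality and the Borel–Cantelli lemma bound the upper limit in (4.1) by $\max\{\Lambda(p),0\}/p$. As $p\to0$, this tends to $\max\{\Lambda,0\}$.

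*Step 3: lower bounds.* The lower bound in (4.2) is Theorem 3.1(2). For (4.1), let $0<\lambda<\Lambda$. We must show that $\mathbb P(\mathcal E_\lambda^c)=0$.

Choose $N$ with $2\|L\|^2e^{-Nh}\le\frac12$, and take $\kappa$ from Lemma 4.2. By (3.11), almost surely on $\mathcal E_\lambda^c$ the chain tends to infinity and eventually avoids $\mathcal K_\kappa$. On that event, for all large $j$,
$$|n_{(j+1)N}|\le\tfrac12|n_{jN}|+Z_j,\qquad Z_j=c_N\Big(1+\sum_{i=1}^N|\xi_{jN+i}|\Big).$$
Consequently $|n_{jN}|\le o(1)+\sum_{i<j}2^{i+1-j}Z_i$. The sum has bounded expectation, so by Fatou's lemma its lower limit is almost surely finite. This is incompatible with $|n_k|\to\infty$, and hence $\mathcal E_\lambda^c$ has probability zero. ∎

The argument relied on the fact that the filter loses energy while it stays outside the cone, which we now prove.

**Lemma 4.2.** *Let $q=1$ and $G_x\ne0$. For every $N$ there are $\kappa>0$ and $c_N$ such that, if $0\le j\le N$ and none of $n_0,\dots,n_{j-1}$ lies in $\mathcal K_\kappa$, then*
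$$|n_j|\le2\|L\|^2e^{-jh}|n_0|+c_N\Big(1+\sum_{i=1}^N|\xi_i|\Big).$$

*Proof.* Since $L$ is the identity on $\ker H$, we have $\|L\|\ge1$, and the case $j=0$ is trivial. Suppose the statement fails. Then, for some fixed $j\geq1$, there are counterexamples with $\kappa\to0$ and $c_N\to\infty$. By (3.3), $(1+\sum_i|\xi_i|)/|n_0|\to0$ along this sequence.

Pass to a subsequence on which $n_i/|n_0|\to\omega_i$ and $\Psi(n_i+\Sigma\xi_{i+1})/|n_0|\to\hat\omega_i$. Then $|\omega_0|=1$, and Proposition 2.1(1) gives, for $i<j$,
$$\omega_{i+1}=L\hat\omega_i,\qquad |P\hat\omega_i|\le e^{-h}|P\omega_i|,\qquad |Q\hat\omega_i|\le e^{-h}|Q\omega_i|.$$
Since $|\omega_j|\ge2\|L\|^2e^{-jh}$, none of these vectors vanishes. For $i<j$, the vector $\omega_i$ lies on the $x$ axis or in the $(y,z)$ plane, and $\hat\omega_i$ lies in the same subspace. There are four possible transitions from $\omega_i$ to $\omega_{i+1}$ when $i\le j-2$.

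- *Plane to plane.* Then $G_xH\hat\omega_i=0$, so $\omega_{i+1}=\hat\omega_i$.
- *Axis to axis.* Then $\hat\omega_i$ is an eigenvector of $L$, so $|\omega_{i+1}|\le|\hat\omega_i|$.
- *Axis to plane.* This requires $HPG=1$.
- *Plane to axis.* Then $\hat\omega_i=(H\hat\omega_i)QG$, which requires $HQG=1$.

As $HPG+HQG<1$, the last two types cannot both occur. So the subspace changes at most once. That transition and the final step each multiply the norm by at most $\|L\|e^{-h}$. Every other step multiplies it by at most $e^{-h}$. Thus $|\omega_j|\le\|L\|^2e^{-jh}$, a contradiction. ∎

## 5. Results for Particular Covariances

In this section $q=1$ and $\Gamma=\epsilon^2>0$, except in Remark 5.3. We say that the filter *diverges exponentially* if $k^{-1}\log|\delta_k|$ almost surely has a positive limit, for all $m_0$ and $v_0$.

### 5.1. Choice of Observation

The observation studied in [12] turns out to be exceptional.

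**Corollary 5.1.** *Fix $h>0$ and $\epsilon>0$. If $H$ is a multiple of $(1,0,0)$, then all moments of the error are bounded in time, for every $C$. For every other $H$, the filter diverges exponentially for a non-empty open set of covariances $C$.*

*Proof.* The first statement is Step 1 in the proof of Theorem 4.1. For the second, choose $a$ with $Ha>0$ and $a_x\ne0$, and let $a_t=a+t(0,-H_z,H_y)^*$. The matrix
$$C=\frac{a_ta_t^*}{Ha}+I-\frac{H^*H}{|H|^2}$$
is positive definite and satisfies $CH^*=a_t$. Its gain is $G=a_t/(\epsilon^2+Ha)$, so $G_x\ne0$. By (2.8), $|\beta|\to\infty$ as $t\to\infty$. The conditions $G_x\ne0$ and $|\beta|>e^{\gamma h}$ are open in $C$. They imply exponential divergence by Proposition 2.2(1) and Theorem 4.1. ∎

### 5.2. Variance Inflation

Write $C=\eta^{-1}\epsilon^2\bar C$ with $\bar C$ positive definite. As in [12], variance inflation means decreasing $\eta$. When $y$ is observed, the threshold for divergence is explicit.

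**Corollary 5.2.** *Let $H=(0,1,0)$, $\bar C_{yy}=1$ and $\bar C_{xy}\ne0$. The filter diverges exponentially if and only if*
$$\bar C_{yz}^2>4(1+\eta)^2e^{(1+b)h}-(1+2\eta)^2,\tag{5.1}$$
*and the rate is then*
$$\Lambda=\frac12\log\frac{(1+2\eta)^2+\bar C_{yz}^2}{4(1+\eta)^2}-\frac{(1+b)h}{2}.$$
*If the opposite strict inequality holds, the error is bounded in probability.*

*Proof.* Here $QLP=0$ and $G=(\bar C_{xy},1,\bar C_{yz})^*/(1+\eta)$. By (2.8),
$$\beta=\frac{1+2\eta-i\bar C_{yz}}{2(1+\eta)}.$$
Apply Proposition 2.2(2) and Theorem 4.1. ∎

The right side of (5.1) increases to infinity with $\eta$. So if $\bar C_{yz}^2>4e^{(1+b)h}-1$, there is a critical value of $\eta$ above which the error is bounded in probability and below which it diverges. For example, take $b=8/3$, $h=0.01$ and
$$\bar C=\begin{pmatrix}1&1/3&0\\1/3&1&2\\0&2&5\end{pmatrix}.$$
The error is bounded in probability at $\eta=1$ and diverges exponentially at $\eta=0.1$.

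**Remark 5.3.** Observing the whole state does not rule out divergence. Keep a covariance $C$ satisfying the hypotheses of Corollary 5.2 and (5.1), and take $H=I$ and $\Gamma^{-1}=\operatorname{diag}(t,\epsilon^{-2},t)$. As $t\to0$, the matrix $L$ tends to that of the corollary. For small $t>0$ we therefore still have $PLQ\ne0$ and $|\beta|>e^{\gamma h}$. Theorem 3.1 gives $|\delta_k|\to\infty$ almost surely. Rescaling $C$ and $\Gamma$ together makes the noise as small as desired.

### 5.3. Accuracy Followed by Divergence

Divergence need not come from an instability near the true signal. We show this by tilting the observation of $x$ slightly. The accuracy half of the next theorem adapts the squeezing arguments of [12, 14].

**Theorem 5.4.** *Let $\bar C$ be positive definite, with $\bar C_{xy}>0$ and $\bar C_{xz}=0$. Fix $\eta>0$, $R>0$ and $v_0$. There are $s_0>0$ and $c_2>0$ such that the following hold for*
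$$H=(1,-s,0),\qquad C=\eta^{-1}\epsilon^2\bar C,\qquad 0<s<s_0,\qquad 0<h<s/c_2,$$
*and every $\epsilon>0$.*

1. *Suppose $|\delta_0|\le R$. For each $n$, with probability at least $1-2n\exp(-h^2R^2/(2\epsilon^2))$,*
$$|\delta_k|\le c_2\Big(e^{-kh/4}|\delta_0|+\frac{\epsilon}{h}\max_{j\le k}|\xi_j|\Big)\quad\text{for all }1\le k\le n.$$
2. *The filter diverges exponentially.*

*Proof.* In this proof, constants are independent of $s$, $h$ and $\epsilon$. The gain is $G=\bar CH^*/(\eta+H\bar CH^*)$. For small $s$, the numbers $G_x$, $G_y$ and $HG$ are bounded below by a positive constant. By (2.8), $\operatorname{Re}\beta=1+sG_y/2$. Proposition 2.2(1) gives
$$\Lambda\ge\log(1+sG_y/2)-\gamma h,$$
which is positive for $h<s/c_2$ if $c_2$ is large. So (2) follows from Theorem 4.1.

For (1), let $a=G/(HG)$ and $E=I-aH$. Define an inner product by
$$\langle\delta,\delta'\rangle_H=\langle E\delta,E\delta'\rangle+(H\delta)(H\delta').$$
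Its norm $|\cdot|_H$ is equivalent to the Euclidean norm, uniformly for small $s$. Since $EG=0$, $EL=E$ and $HL=(1-HG)H$, we have
$$|G|_H\le1,\qquad |L\delta|_H^2\le|\delta|_H^2-(HG)|H\delta|^2.\tag{5.2}$$

Let $\mathcal F$ be the vector field (2.1). When $s=0$ we have $a=(1,a_y,0)^*$ with $a_y>0$. If also $H\delta=0$, then for every $u$,
$$\langle\delta,\mathcal F'(u)\delta\rangle_H=-(1+\alpha a_y)\delta_y^2-b\delta_z^2\le-|\delta|_H^2.$$
For general $\delta=E\delta+(H\delta)a$, apply Young's inequality and then continuity in $s$. For $u$ in a given bounded set and $s$ sufficiently small, this gives
$$2\langle\delta,\mathcal F'(u)\delta\rangle_H\le-|\delta|_H^2+c|H\delta|^2.\tag{5.3}$$

Choose $R_0$ such that $|\delta|\le R$ implies $|\delta|_H\le R_0-4R$. Suppose $|\delta|_H\le R_0$, and put $\hat\delta=\Psi(v_k+\delta)-\Psi(v_k)$. Since $\mathcal F$ is quadratic,
$$\hat\delta=\delta+h\mathcal F'(v_k+\delta/2)\delta+O(h^2|\delta|).$$
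In particular $|H\delta|^2\le2|H\hat\delta|^2+ch^2|\delta|_H^2$. By (5.2) and (5.3), for small $h$,
$$|L\hat\delta|_H^2\le(1-h+ch^2)|\delta|_H^2+(ch-HG)|H\hat\delta|^2\le(1-h/4)^2|\delta|_H^2.$$
Hence, whenever $|\delta_k|_H\le R_0$,
$$|\delta_{k+1}|_H\le(1-h/4)|\delta_k|_H+\epsilon|\xi_{k+1}|.$$
On the event $\epsilon\max_{j\le n}|\xi_j|\le hR$, induction now gives
$$|\delta_k|_H\le e^{-kh/4}|\delta_0|_H+\frac{4\epsilon}{h}\max_{j\le k}|\xi_j|\le R_0,\qquad 1\le k\le n.$$
The Gaussian tail bound shows that this event has the stated probability. ∎

The matrix $\bar C$ may be arbitrarily close to the identity. Thus the conclusion of [12], accuracy for all time at every sufficiently small $h$, can be destroyed by an arbitrarily small joint perturbation of $H$ and $\bar C$.

The theorem also covers a standard practical choice, the climatological covariance. Let $\bar C$ be the covariance of an invariant probability measure of (2.1), and assume it is non-singular. Both $\dot u_x$ and $u_x\dot u_x$ have mean zero under this measure, which gives $\bar C_{xy}=\bar C_{xx}>0$. This is all that the proof of (2) uses. If the measure is also invariant under $(u_x,u_y,u_z)\mapsto(-u_x,-u_y,u_z)$, then $\bar C_{xz}=0$ and (1) holds as well.

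## 6. Conclusions

Catastrophic divergence occurs for the Lorenz '63 model with a constant gain, a perfect model and exact integration. For scalar observations with $G_x\ne0$, it is governed by a random matrix product which involves neither the parameter $r$ nor the true signal. Proposition 2.2(3) reduces the threshold for mean square boundedness to a $2\times2$ eigenvalue problem. Theorem 5.4 shows that contraction on a large ball around the signal is not enough for accuracy under Gaussian noise. Some safeguard, such as the truncation in [14], is therefore necessary for general gains.

Three directions remain open.

First, we have not treated the case $G_x=0$, in which $x$ is not corrected and the approximation of Proposition 2.1(2) is not the relevant one. At the critical values $\Lambda=0$ and $\Lambda(p)=0$ we obtain only subexponential growth.

Secondly, for vector observations we have proved divergence and lower bounds on moments, but no upper bounds. The missing ingredient is an analogue of Lemma 4.2.

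Thirdly, it would be valuable to know whether a similar criterion holds for Lorenz '96 or the Navier–Stokes equation. For those models the motion at large amplitude is no longer a single rotation, and a different limiting process would be needed.
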